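# What an orthogonal sample adds to the periodogram of a nearly Gaussian nonlinear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a weighted average of the periodogram depends on the fourth order spectrum. An orthogonal sample estimates this variance from products of Fourier transforms at neighbouring frequencies. We determine what these products add to the periodogram. We consider stationary Markov chains whose log transition density lies in a small, fixed neighbourhood of that of a Gaussian autoregression. Such chains may be nonlinear, skewed and conditionally heteroscedastic. We obtain, in total variation, the joint asymptotic law of the periodogram at all Fourier frequencies in $(0,\pi)$ and an orthogonal sample of fixed size $2M$. The periodogram is contiguous to Whittle's model, with an explicit likelihood ratio. The orthogonal sample is asymptotically Gaussian and independent of all the ordinates beyond the first $M$, taken together. Hence no variance estimator or bootstrap that uses only these data is consistent over the class. Among asymptotically exact tests of zero lag one covariance based on these data, Student's test with $2M$ degrees of freedom has the largest two-sided average power against local Gaussian autoregressive alternatives. Without the orthogonal sample this power equals the level.

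## 1 Introduction

Two facts support Student's test for a normal sample. The residuals supply a pivot, and nothing else in the data can improve the resulting similar test. Subba Rao (2018) found a time series analogue of the first fact. Let $J_T$ be the discrete Fourier transform of $T$ observations and let $\omega_k=2\pi k/T$. Sample autocovariances and Whittle scores are weighted averages of the periodogram $|J_T(\omega_k)|^2$. Replacing the periodogram by $J_T(\omega_k)\overline{J_T(\omega_{k+r})}$, for $r=1,\ldots,M$, and taking real and imaginary parts gives $2M$ asymptotically independent copies of the centred average. These copies form the *orthogonal sample*, and they lead to a $t_{2M}$ pivot.

In this paper we ask about the second fact. The periodogram has about $T/2$ ordinates, and the covariances between them are exactly the fourth order terms that make the variance hard to estimate. Could some function of all these ordinates recover the variance, so that the orthogonal sample is not needed? If not, could it at least supply a few more degrees of freedom?

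The frequency domain bootstrap raises the same question. Resampling the ordinates independently fails for sample autocovariances (Dahlhaus and Janas, 1996). The corrections of Kreiss and Paparoditis (2012) and Meyer, Paparoditis and Kreiss (2020) return to the time domain or to subsamples. The failure of particular schemes does not show that such a return is unavoidable. For that we need the joint law of all the ordinates in total variation.

For Gaussian series, Choudhuri, Ghosal and Roy (2004) proved contiguity with Whittle's model, in which the ordinates are independent exponentials; see also Golubev, Nussbaum and Zhou (2010). Meier, Kirch and Meyer (2020), who work with the Fourier coefficients including their phases, note that contiguity does not extend to non-Gaussian series in general. Tang et al. (2023) avoid contiguity arguments for this reason. The non-Gaussian results that we know of concern a fixed number of ordinates or particular functionals, such as the empirical distribution and the maximum (Freedman and Lane, 1980; Shao and Wu, 2007; Lin and Liu, 2009).

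We answer both questions for Markov chains whose log transition density is close to that of a Gaussian autoregression. The neighbourhood does not shrink with $T$, and the chains need not be linear processes. To illustrate, the class contains martingale differences with unit variance and $\mathrm E[X_0^2X_1^2]=1+\delta$, for all small $\delta$. The lag one sample covariance then has asymptotic variance $(1+\delta)/T$. The raw data estimate $\delta$ at the rate $T^{-1/2}$, but we show that no function of the periodogram estimates it consistently. An asymptotically exact test of zero correlation that uses only the periodogram has no two-sided local power. If it may also use the orthogonal sample, its best possible power is that of Student's test with exactly $2M$ degrees of freedom.

In Section 2 we obtain the likelihood ratio of the periodogram and its joint law with the orthogonal sample. In Section 3 we derive the power bound. The proofs are in the Supplementary material.

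## 2 The periodogram and its orthogonal sample

### 2.1 Notation and assumptions

Let $N=\lfloor (T-1)/2\rfloor$ and
$$J_T(\omega_k)=\frac1{\sqrt{2\pi T}}\sum_{t=1}^T(X_t-\bar X)e^{it\omega_k},\qquad I_k=|J_T(\omega_k)|^2 .$$
By the periodogram we always mean $(I_1,\ldots,I_N)$. The spectral density of order $s$ is
$$f_s(\lambda_1,\ldots,\lambda_{s-1})=(2\pi)^{1-s}\sum_{j_1,\ldots,j_{s-1}}\mathrm{cum}(X_{j_1},\ldots,X_{j_{s-1}},X_0)\,e^{i(j_1\lambda_1+\cdots+j_{s-1}\lambda_{s-1})},$$
and $f=f_2$. We write $\varphi$ for the standard normal density.

**Assumption 2.1.** $\{X_t\}$ is a stationary Markov chain of order $p$ with transition density
$$q(x_0\mid x_1,\ldots,x_p)=\exp\Big\{-\tfrac12\Big(x_0-\sum_{j=1}^pa_jx_j\Big)^2-V(x_0,\ldots,x_p)\Big\}.$$
The polynomial $1-\sum_ja_jz^j$ has no zero in $|z|\le1$. The function $V$ is five times continuously differentiable, and its partial derivatives of orders two to five are bounded by $\epsilon_0$.

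Here $\epsilon_0>0$ is a constant, fixed in the proofs, that depends only on $(a_1,\ldots,a_p)$. Under this assumption all cumulants decay exponentially and $f$ is positive (Section A.2).

**Example 2.1.**

(a) An autoregression with independent innovations satisfies the assumption if the derivatives of orders two to five of their log density are close enough to those of $\log\varphi$.

(b) Put $e=x_0-\sum_ja_jx_j$ and $q=\varphi(e)\{1+\delta g(e,x_1,\ldots,x_p)\}$, where $g$ and its derivatives are bounded and $\int g\,\varphi(e)\,de=0$. The assumption holds for small $\delta$. The conditional mean and variance can be nonlinear functions of the past.

(c) Choose smooth even functions $g_1,g_2,g_3$ with disjoint compact supports such that
$$\int g_i\varphi=0\ \ (i=1,2,3),\qquad \int x^2g_3\varphi=0,\qquad \int x^2g_1\varphi=\int x^2g_2\varphi=\int x^4g_3\varphi=1 .$$
For small $(\kappa,\delta)$ let
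$$q(x_0\mid x_1)=\varphi(x_0)\{1+\kappa g_3(x_0)+\delta g_1(x_1)g_2(x_0)\}.$$
Since $\int g_1(x_0)q(x_0\mid x_1)dx_0=0$, the two-step transition density is the stationary density $\varphi(1+\kappa g_3)$. The chain is therefore one-dependent. Its law is unchanged when the sign of any one observation is reversed. It is thus a martingale difference sequence, with $f=1/2\pi$, $f_3=0$, $\mathrm EX_0^4=3+\kappa$ and $\mathrm E[X_0^2X_1^2]=1+\delta$.

### 2.2 The likelihood ratio of the periodogram

Fix $M\ge0$. Let $\mathcal I=\{M+1,\ldots,N\}$ and
$$Y=(Y_k)_{k\in\mathcal I},\qquad Y_k=I_k/f(\omega_k)-1 .$$
The case $M=0$ gives the whole periodogram. Whittle's model $\mathbb W_T$ is the law under which the $1+Y_k$ are independent standard exponentials. Define
$$K(\omega,\lambda)=\frac{2\pi f_4(\omega,-\omega,\lambda)}{f(\omega)f(\lambda)},\qquad B(\omega,\lambda)=\frac{2\pi|f_3(\omega,\lambda)|^2}{f(\omega)f(\lambda)f(\omega+\lambda)} .$$
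Let $\mathbf K$ be the real symmetric matrix with entries $K(\omega_k,\omega_l)/T$, for $k,l\in\mathcal I$. Call a triple $k<l<m$ in $\mathcal I$ *resonant* if $m=k+l$ or $m=T-k-l$, and put
$$\mathcal B_T=\frac1T\sum_{\text{resonant}}B(\omega_k,\omega_l)Y_kY_lY_m,\qquad \sigma^2=\frac1{48\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}B(\omega,\lambda)^2\,d\omega\,d\lambda .$$

**Theorem 2.1.** *Suppose Assumption 2.1 holds. Then the law of $Y$ and $\mathbb W_T$ are mutually contiguous. Under either law their likelihood ratio $L_T$ satisfies*
$$\log L_T=\tfrac12Y'\mathbf K(I+\mathbf K)^{-1}Y-\tfrac12\log\det(I+\mathbf K)+\mathcal B_T-\tfrac12\sigma^2+o_p(1).\tag{1}$$

**PROOF** In the Supplementary material. □

The first two terms in (1) are the log likelihood ratio of *one* Gaussian observation with covariance $I+\mathbf K$. This is all the information that the periodogram holds about the fourth order spectrum. The remaining terms give a bounded amount of information about the modulus of the bispectrum. Spectra of higher order do not appear.

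**Remark 2.1.** Smoothness and weak dependence alone are not enough. Let $X_t$ be independent, each the sum of a random sign and an independent $\mathcal N(0,40^{-2})$ variable. With probability tending to one, the vector $(\sqrt{I_k/f})_{k\le N}$ is within $\sqrt N/20$ of one of $2^T$ fixed points. Under $\mathbb W_T$ this vector has density at most one. The same event therefore has probability at most $2^T(\sqrt{2\pi e}/20)^N$, which tends to zero.

### 2.3 The joint law with the orthogonal sample

Let $\phi_1,\ldots,\phi_n$ be real, even, continuous, $2\pi$-periodic and linearly independent. Define
$$A_T(\phi)=\frac2T\sum_{k=1}^N\phi(\omega_k)I_k,\qquad A_T(\phi;r)=\frac1T\sum_{k=1}^T\phi(\omega_k)J_T(\omega_k)\overline{J_T(\omega_{k+r})}.$$
Let $Z_T$ list the real and imaginary parts of the vectors
$$\sqrt2\,\Big(\overline{J_T(\omega_r)},\ \sqrt TA_T(\phi_1;r),\ldots,\sqrt TA_T(\phi_n;r)\Big),\qquad 1\le r\le M .$$
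The first coordinate gives the orthogonal sample of the mean. Let $\Omega$ be the limiting covariance matrix of $\sqrt T\,(\bar X/\sqrt{2\pi},A_T(\phi_1),\ldots,A_T(\phi_n))$, indexed by $0,\ldots,n$. For $i,j\ge1$,
$$\Omega_{ij}=\frac1\pi\int_0^{2\pi}\phi_i\phi_jf^2\,d\omega+\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}\phi_i(\omega)\phi_j(\lambda)f_4(\omega,-\omega,\lambda)\,d\omega\,d\lambda .\tag{2}$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $M\ge1$ is fixed. Then $\Omega$ is nonsingular and*
$$\big\|\mathrm{Law}(Y,Z_T)-\mathrm{Law}(Y)\otimes\mathcal N(0,\Omega)^{\otimes2M}\big\|_{TV}\to0 .$$

**PROOF** In the Supplementary material. □

Subba Rao (2018) proved that the orthogonal sample is asymptotically independent of $A_T(\phi)$. Theorem 2.2 makes it asymptotically independent of every function of $I_{M+1},\ldots,I_N$. The first $M$ ordinates are set aside because $Z_T$ determines them.

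Write $\mathcal D_{T,M}=(I_1,\ldots,I_N,Z_T)$, so that $\mathcal D_{T,0}$ is the periodogram.

**Corollary 2.1.** *Fix $M\ge0$. If two processes satisfy Assumption 2.1 and have the same spectral density, then their laws of $\mathcal D_{T,M}$ are mutually contiguous. No function of $\mathcal D_{T,M}$ consistently estimates the asymptotic variance, or the limiting distribution, of the lag one sample covariance for all the processes in Example 2.1(c).*

**PROOF** Contiguity follows from the two theorems, since nonsingular Gaussian laws are equivalent. An estimator that converges in probability to a nonrandom limit under one of the processes therefore has the same limit under the other. This includes estimators whose values are distributions, such as bootstrap distributions. In Example 2.1(c) the limiting distribution is $\mathcal N(0,1+\delta)$, which varies with $\delta$. □

## 3 Testing for uncorrelatedness

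Consider the hypothesis $\mathrm{cov}(X_0,X_1)=0$. The orthogonal sample test rejects at level $\alpha\in(0,1)$ when
$$\frac{|A_T(\cos)|}{\{M^{-1}\sum_{r=1}^M|A_T(\cos;r)|^2\}^{1/2}}>t_{2M,1-\alpha/2}.\tag{3}$$
We compare it with all asymptotically exact tests based on $\mathcal D_{T,M}$. These may be randomised, and may use any fixed collection of weight functions. Let $t_{2M}(h)$ denote a noncentral Student variable with noncentrality $h$.

**Theorem 3.1.** *Fix $M\ge0$. Let $\psi_T$ be tests based on $\mathcal D_{T,M}$. Suppose that $\mathrm E\psi_T\to\alpha$ under each process in Example 2.1(c) with $(\kappa,\delta)$ in some neighbourhood of the origin. Let $\beta_T(h)$ be the power against the stationary autoregression $X_t=hT^{-1/2}X_{t-1}+\varepsilon_t$ with standard Gaussian innovations.*

*(i) If $M=0$, then $\frac12\{\beta_T(h)+\beta_T(-h)\}\to\alpha$ for every $h$.*

*(ii) If $M\ge1$, then for every $h$*
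$$\limsup_{T\to\infty}\tfrac12\{\beta_T(h)+\beta_T(-h)\}\le P\big(|t_{2M}(h)|>t_{2M,1-\alpha/2}\big).$$

*(iii) The test (3) attains this bound for every $h$. Its rejection probability tends to $\alpha$ under every process that satisfies Assumption 2.1 and the null hypothesis.*

**PROOF** In the Supplementary material. □

Thus the periodogram supplies no degrees of freedom, and each $r$ supplies exactly two. Müller (2011) obtains efficiency results of a different kind, by requiring validity under every sequence of distributions with a given weak limit. Here the data available to the test are restricted, and exactness is required only pointwise, over two parameters of a stationary one-dependent chain.

## Concluding Remarks

For the nonlinear series considered here, the fourth order term in (2) cannot be recovered from the periodogram. In the testing problem of Section 3, the orthogonal sample statistic makes full use of the data it is given.

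The results have several limits. We have not computed $\epsilon_0$. The usual ARCH models are not covered, because their $V$ has unbounded second derivatives. The number $M$ is fixed, and the lower bounds do not apply to methods that use subsamples, tapers or frequencies off the Fourier grid. Theorem 3.1 concerns exact tests, so it does not bound the power of conservative ones. In view of Remark 2.1, it would be interesting to know how far from Gaussianity the results extend for nonlinear series.

# Supplementary material

We use a second moment argument in which a few low degree statistics account for the whole likelihood ratio, as in Janson (1995). The second moment involves two series that differ by a rotation of their Fourier phases, the operation used for surrogate data by Theiler et al. (1992). The main step is Lemma A.4, which shows that terms of high degree are negligible.

Time indices are taken modulo $T$. Put $(Sx)_t=x_{t-1}$, $e_k(t)=T^{-1/2}e^{it\omega_k}$ and $\hat x_k=\sum_te_k(t)x_t$. A *filter* is a real linear map between vector-valued sequences that commutes with $S$. All our filters have norms, and numbers of components, bounded in $T$. Constants $C$ do not depend on $T$.

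Suppose a law $P$ has density $e^{-\mathcal H}$ with $\nabla^2\mathcal H\ge\lambda I$ and $\lambda>0$. We use three standard facts (Bakry, Gentil and Ledoux, 2014).

- **(F1)** $\mathrm{var}\,F\le\lambda^{-1}\mathrm E|\nabla F|^2$. For standard Gaussian $P$, also $\mathrm E|F-\mathrm EF|^4\le C\,\mathrm E|\nabla F|^4$.
- **(F2)** Centred Lipschitz functions have sub-Gaussian tails, with constants free of the dimension.
- **(F3)** Any law $Q$ can be coupled with $P$ at mean squared distance at most $\lambda^{-2}\mathrm E_Q|\nabla\log(dQ/dP)|^2$.

## A Proofs for Section 2

### A.1 Cumulant bounds without mixing

Rotating the phases destroys locality in time, so we need cumulant bounds that do not rely on it. Consider a law on vector-valued sequences of the form
$$\mu(dz)\propto e^{-|z|^2/2-H(z)}dz,\qquad H(z)=\sum_tW\big((\mathcal Cz)_t\big),\tag{4}$$
where $\mathcal C$ is a filter and the derivatives of $W$ of orders two to five are bounded by $\epsilon$. A *transform of frequency $k$* is a function
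$$F(z)=\sum_te_k(t)\,g\big((\mathcal C'z)_t\big),$$
where $\mathcal C'$ is a filter and $g$ is complex, with bounded derivatives of orders one to three. Since $F\circ S=e^{i\omega_k}F$, a joint cumulant of transforms vanishes unless their frequencies sum to zero modulo $T$. In particular, transforms of nonzero frequency are centred.

**Lemma A.1.** *Let $\epsilon$ be small, depending only on the norm and number of components of $\mathcal C$.*

*(i) For $j=2,3,4$, transforms satisfy $|\mathrm{cum}(F_1,\ldots,F_j)|\le CT^{1-j/2}$. For four linear transforms the bound is $C\epsilon/T$.*

*(ii) If $U$ is real and is a sum of a fixed number of transforms of nonzero frequencies, then $|\mathrm Ee^{iU}-e^{-\mathrm{var}(U)/2}|\le CT^{-1/2}$.*

*The constants depend only on the stated bounds for the filters and the functions $g$.*

**PROOF** *Step 1: a Gaussian representation.* Let $\zeta$ be the derivative of the piecewise linear interpolation, on a finite grid, of a Brownian motion on $[0,s_0]$. It is a standard Gaussian vector in a finite dimensional subspace of $L^2[0,s_0]$. Let $z_s$ solve
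$$\dot z=-z-\nabla H(z)+\sqrt2\,\zeta,\qquad z_0=0 .$$
Take $\epsilon$ so small that $\|\nabla^2H\|\le1/2$. The derivative $u$ of this path in a direction $a$ solves
$$\dot u=-u-\nabla^2H(z_s)u+\sqrt2\,a,\qquad u_0=0.\tag{5}$$
Thus each $z_s$ is a $\sqrt2$-Lipschitz function of $\zeta$.

As the grid is refined, $z$ converges to the Langevin diffusion of $\mu$. If we then let $s_0\to\infty$, the law of $z_{s_0}$ converges to $\mu$, and by (F2) so do its moments. It is therefore enough to treat $F(z_{s_0})$, uniformly in the grid and in $s_0$.

Write $D$ for differentiation with respect to the noise. Then $DF$ is obtained by averaging $\sqrt2\,v$ over the grid intervals, where
$$\dot v=v+\nabla^2H(z_s)v,\qquad v_{s_0}=\nabla F(z_{s_0}).\tag{6}$$

*Step 2: the solutions of (5) and (6) are spread over all $t$.* Let $\zeta^0$ consist of four independent copies of $\zeta$. Let $\zeta^1,\ldots,\zeta^4$ be copies of $\zeta$ that are scalar linear combinations of these. Call a random sequence $h(\zeta^0)$ *equivariant* if $h(S\zeta^0)=c\,Sh(\zeta^0)$ for a constant $c$ with $|c|=1$. With $Dh$ the Jacobian in $\zeta^0$, define
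$$\|h\|_4=\Big(\mathrm E\sum_t|h_t|^4\Big)^{1/4},\qquad \|h\|_*=T^{-1/4}(\mathrm E|h|^2)^{1/2}+\big(\mathrm E\,\mathrm{tr}\,(Dh\,Dh^*)^2\big)^{1/4}.$$
If $h$ is equivariant, then $|\mathrm Eh_t|^2\le\mathrm E|h|^2/T$. Also $\sum_t|Dh_t|^4\le C\,\mathrm{tr}\,(Dh\,Dh^*)^2$. Hence (F1) gives $\|h\|_4\le C\|h\|_*$. A filter preserves equivariance and multiplies $\|\cdot\|_*$ by at most its norm. So, for every filter $\mathcal C'$,
$$\|\mathcal C'h\|_4\le C\|h\|_* .\tag{7}$$

The Jacobian of $\nabla^2H(z_s)h$ is $\nabla^2H(z_s)Dh+\mathcal C^{\top}G\,\mathcal C\,Dz_s$, where $G$ is block diagonal with blocks of norm at most $C\epsilon|(\mathcal Ch)_t|$. Since $\|Dz_s\|\le\sqrt2$, (7) gives
$$\|\nabla^2H(z_s)h\|_*\le C\epsilon\|h\|_* .$$
The same calculation gives $\|\nabla F(z_{s_0})\|_*\le CT^{-1/4}$. Take $C\epsilon\le1/2$ in the last display. Variation of constants and Gronwall's inequality, applied to (6) and then to (5), yield
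$$\|v_s\|_*\le CT^{-1/4}e^{-(s_0-s)/2},\qquad \|u_s\|_*\le CT^{-1/4}.\tag{8}$$
The second bound holds when $a$ is the gradient $DF'$ of any transform, evaluated at any of the copies.

*Step 3: higher derivatives.* Let $u^i$ solve (5) in the direction $a^i$. The second variation $u^{ij}$ solves (5) with $-\nabla^3H[u^i,u^j,\cdot]$ in place of $\sqrt2a$. Differentiating once more and using (6), we obtain
$$D^2F[a^1,a^2]=\nabla^2F[u^1,u^2]-\int\nabla^3H[v,u^1,u^2]\,ds,$$
$$\begin{aligned}D^3F[a^1,a^2,a^3]={}&\nabla^3F[u^1,u^2,u^3]+\sum\nabla^2F[u^i,u^{jl}]\\&-\int\Big(\nabla^4H[v,u^1,u^2,u^3]+\sum\nabla^3H[v,u^i,u^{jl}]\Big)ds .\end{aligned}$$
The sums run over the three splittings of $\{1,2,3\}$ into $\{i\}$ and $\{j,l\}$. Terms outside the integrals are evaluated at $s_0$.

Each form on the right is a single sum over $t$ of products of filtered sequences. Its coefficients are bounded by $C\epsilon$ for $H$, and by $C|e_k(t)|$ for $F$. Note that $\|e_k\|_4=T^{-1/4}$. We apply (7), (8) and Hölder's inequality with exponents $(4,4,2)$ or $(4,4,4,4)$. When the directions are gradients of transforms, this gives first $\mathrm E|u^{ij}_s|^2\le C\epsilon^2/T$, and then
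$$\mathrm E\big|D^2F_1[DF_2,\cdot]\big|^2\le\frac CT,\qquad \mathrm E\big|D^3F_1[DF_2,DF_3,DF_4]\big|\le\frac CT .\tag{9}$$
Here $F_i$ is evaluated at $\zeta^i$, and for the free direction in the first bound we used $|u_s|\le\sqrt2|a|$. If $F_1$ is linear, the two bounds gain factors $\epsilon^2$ and $\epsilon$ respectively. We also have $|DF_i|\le C$.

*Step 4: conclusion.* We use the tree formula of Brydges and Kennedy (1987) and Abdesselam and Rivasseau (1995). It expresses the cumulant of $j$ smooth functions of a standard Gaussian vector as a sum over the trees on $\{1,\ldots,j\}$. For each tree, place $D^{\deg i}F_i(\zeta^i)$ at vertex $i$ and contract along the edges. Take the expectation, and integrate over one parameter in $[0,1]$ for each edge. The correlation of $\zeta^i$ and $\zeta^l$ is the smallest parameter on the path from $i$ to $l$.

For $j\le4$ every tree is a path or a star. Thus (9) and the Cauchy–Schwarz inequality give (i).

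For (ii) we follow the idea of Chatterjee (2009). By (F1) and (9), $\langle DU(\zeta^1),DU(\zeta^2)\rangle$ has variance $O(1/T)$. Apply the case $j=2$ of the tree formula to $U$ and $e^{i\lambda U}$. It shows that $\psi(\lambda)=\mathrm Ee^{i\lambda U}$ satisfies $\psi'(\lambda)=-\lambda\,\mathrm{var}(U)\psi(\lambda)+O(T^{-1/2})$ on $[0,1]$. Integration gives (ii). □

### A.2 Reduction to a circular series

Let $P$ be the law of $(X_1,\ldots,X_T)$. Let $P^\circ$ have density
$$e^{-\mathcal H}\propto\prod_{t=1}^Tq(X_t\mid X_{t-1},\ldots,X_{t-p}),$$
with indices modulo $T$. This law is invariant under $S$. For small $\epsilon_0$ we have $\lambda I\le\nabla^2\mathcal H\le\lambda'I$, with positive constants free of $T$.

Since $\mathrm E^\circ\langle\nabla\mathcal H(X),X\rangle=T$ and $|\nabla\mathcal H(0)|\le C\sqrt T$, convexity gives $\mathrm E^\circ X_t^2\le C$. By (F2), all moments of $X_t$ are then bounded. Put $f_k^\circ=\mathrm E^\circ I_k$.

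**Lemma A.2.**

*(i) For each $\delta>0$ there is a smooth, compactly supported function $w_0\ge0$ of $(X_{1-p},\ldots,X_p)$, with $\liminf_T\mathrm E^\circ w_0>0$, such that $w=w_0/\mathrm E^\circ w_0$ satisfies, for large $T$ and $m\le T$,*
$$\|P-wP^\circ\|_{TV}\le\delta,\qquad \mathrm E^\circ\Big|\frac1m\sum_{t=1}^mw\circ S^t-1\Big|^2\le\frac{C_\delta}m .$$
*The total variation distance between the laws of the periodogram under $P$ and $P^\circ$ tends to zero.*

*(ii) The cumulants of $\{X_t\}$ decay exponentially. For each $s\ge2$, uniformly in the frequencies,*
$$\mathrm{cum}^\circ(\hat X_{k_1},\ldots,\hat X_{k_s})=T^{1-s/2}\big\{(2\pi)^{s-1}f_s(\omega_{k_1},\ldots,\omega_{k_{s-1}})+o(1)\big\}\,1\{k_1+\cdots+k_s\equiv0\}.$$

*(iii) $\sum_{k=1}^N\{f_k^\circ-f(\omega_k)\}^2\to0$.*

**PROOF** (i) The transition density is bounded, positive and continuous, so the stationary density of $p$ consecutive observations is positive and continuous. Hence $dP/dP^\circ$ is a constant times a fixed, positive, continuous function of the $2p$ end observations.

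These observations are tight under both laws. Multiply the function by a continuous cutoff that equals one on a large compact set, and approximate the product uniformly by a smooth $w_0$. This gives the first bound. The second follows from (F1), because each coordinate enters at most $2p$ of the terms.

Taking $m=T$ shows that a uniformly random circular shift of the sample has a law within $o(1)$ of $P^\circ$. The periodogram is unchanged by such a shift.

(ii) The formula of Helffer and Sjöstrand (1994) states that
$$\mathrm{cov}^\circ(F,G)=\mathrm E^\circ\big\langle\nabla F,(\mathcal A+\nabla^2\mathcal H)^{-1}\nabla G\big\rangle,$$
where $\mathcal A=-\Delta+\nabla\mathcal H\cdot\nabla\ge0$ acts on each coordinate. Expand the inverse in powers of $(\mathcal A+\lambda')^{-1}(\lambda'-\nabla^2\mathcal H)$. This operator has norm at most $1-\lambda/\lambda'$, and it couples only coordinates within distance $p$. So the covariance of two monomials decays exponentially in the circular distance between their index sets, uniformly in $T$.

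Any $s$ indices of diameter $R$ split into two groups at distance at least $R/(s-1)$. Their cumulant is a sum of covariances between monomials in the two groups, multiplied by bounded moments. It therefore decays exponentially in $R$.

The random shift in (i) also shows that the law under $P^\circ$ of any fixed window converges to the stationary law. Hence the cumulants converge, and Fourier transformation gives the formula.

(iii) Let $\sum_k\lambda_k^2=1$. Under both laws $\mathrm{cov}(I_k,I_l)=O(1\{k=l\}+1/T)$, by (ii) and Brillinger (1981, Theorem 4.3.2). Thus $\sum_k\lambda_kI_k$ has bounded variance under both.

If a statistic has bounded variance under two laws at small total variation distance $\delta$, a maximal coupling shows that its two means differ by $O(\sqrt\delta)$. Finally, $\mathrm EI_k=f(\omega_k)+O(1/T)$. Take the supremum over $(\lambda_k)$. □

Let $\Sigma$ be the covariance matrix of $P^\circ$, and let $A$ be the circulant matrix of the autoregressive polynomial. By (F1) and the Cramér–Rao inequality,
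$$(1-C\epsilon_0)(A'A)^{-1}\le\Sigma\le(1+C\epsilon_0)(A'A)^{-1}.$$
In particular $f$ is positive. Put $x=\Sigma^{-1/2}X$, so that $|\hat x_k|^2=I_k/f_k^\circ$.

Under $P^\circ$, the vector $x$ has a density $L=e^{-H}$ relative to the standard Gaussian law $\gamma$, and $H$ has the form (4) with $\epsilon=C\epsilon_0$. Indeed, apart from the terms in $V$ and a constant, $H$ is a circulant quadratic form of norm $O(\epsilon_0)$. Such a form equals $C\epsilon_0(|\mathcal C_+x|^2-|\mathcal C_-x|^2)$ for two filters of norm at most one.

### A.3 Two series with the same periodogram

Let $\Pi$ be conditional expectation under $\gamma$ given $(|\hat x_k|^2)_{k\in\mathcal I}$. The likelihood ratio of these ordinates is $\bar L=\Pi L$. Put $\Lambda=\int\bar L^2d\gamma$. For fixed $T$ we have $|H(x)|\le C\epsilon|x|^2+C_T$, so $L$ and its first two derivatives lie in $L^2(\gamma)$. This justifies the differentiations below.

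Take angles $\theta=(\theta_k)_{k\in\mathcal I}$ and a pair $z=(x,x')$ of real sequences. Define a real sequence $y$ by $\hat y_{\pm k}=e^{\pm i\theta_k}\hat x_{\pm k}$ for $k\in\mathcal I$, and by $\hat y_k=\hat x'_k$ at the remaining frequencies. Then $\Pi g(x)$ is the average of $g(y)$ over uniform $\theta$ and $x'\sim\gamma$. Define probability laws
$$\mu_\theta(dz)=\frac{L(x)L(y)}{\Lambda(\theta)}\gamma(dx)\gamma(dx'),\qquad \nu(d\theta)=\frac{\Lambda(\theta)}\Lambda\,d\theta,$$
where $\Lambda(\theta)$ is the normalising constant and $d\theta$ is the uniform law. Writing $\mathrm E_\theta$ for expectation under $\mu_\theta$, we have
$$\int|\Pi(Lg)|^2d\gamma=\Lambda\int\mathrm E_\theta\big[g(x)\overline{g(y)}\big]\,\nu(d\theta).\tag{10}$$

The map $z\mapsto(x,y)$ is a filter, so Lemma A.1 applies to $\mu_\theta$ uniformly in $\theta$. There are two symmetries, both of which preserve $\nu$.

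- **(S1)** Replacing $\theta$ by $-\theta$ changes the law of $(x,y)$ to that of $(y,x)$.
- **(S2)** Replacing each $\theta_k$ by $\theta_k+\omega_k$ changes it to that of $(x,Sy)$.

For $k\in\mathcal I$ let $\partial_k=\sum_te_k(t)\,\partial/\partial x_t$, and put
$$\xi_k=\partial_kH,\qquad \tau_k=\partial_k\bar\partial_kH,\qquad \rho_k=|\xi_k|^2-\tau_k,\qquad \eta_k=e^{-i\theta_k}\xi_k(y).$$
The first three are evaluated at $x$ unless we indicate otherwise. The functions $\hat x_k$, $\xi_k/\epsilon$ and $\eta_k/\epsilon$ are transforms of frequency $k$. The function $\sqrt T\tau_k/\epsilon$ is a transform of frequency zero, and $|\tau_k|\le C\epsilon$. Define
$$b_k(\theta)=\mathrm E_\theta\,\rho_k,\qquad c_k(\theta)=\mathrm E_\theta[\xi_k\bar\eta_k],\qquad T_k=T/\gcd(k,T).$$

**Lemma A.3.** *For small $\epsilon$, $\ \mathrm{var}_\nu\,b_k+\mathrm{var}_\nu\,c_k\le C(T^{-1}+T_k^{-4})$.*

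**PROOF** Integration by parts gives $\mathrm E_\theta\bar\partial_kg=\mathrm E_\theta[g\,(\overline{\hat x_k}+\bar\xi_k+\bar\eta_k)]$. With $g=\xi_k$ this becomes
$$c_k=-\mathrm E_\theta\big[\rho_k+\xi_k\overline{\hat x_k}\big].$$
So each of $b_k$ and $c_k$ has the form $\mathrm E_\theta O_k$, where $O_k$ depends on $x$ alone. For such a function,
$$\frac{\partial}{\partial\theta_l}\mathrm E_\theta O_k=-\mathrm{cov}_\theta(O_k,R_l),\qquad R_l=\frac{\partial H(y)}{\partial\theta_l}=-2\,\Im(\hat x_l\bar\eta_l).\tag{11}$$

Expand this covariance in cumulants. If $l\ne k$, the products of second cumulants vanish, because $k\pm l\not\equiv0$. What remains consists of fourth cumulants and, from $\tau_k$, third cumulants multiplied by $T^{-1/2}$. By Lemma A.1, the derivative (11) is $O(\epsilon/T)$ for $l\ne k$ and $O(\epsilon)$ for $l=k$.

Integration by parts with $g=\hat x_k$ gives $\partial\log\Lambda(\theta)/\partial\theta_k=-\mathrm E_\theta R_k=-2\,\Im c_k$. Hence the Hessian of $\log\Lambda(\theta)$ has norm at most $C\epsilon$.

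This implies a Poincaré inequality, by an argument of the type in Ledoux (2001). Along each coordinate circle the density of $\nu$ varies by a factor of at most $e^{C\epsilon}$. Let $\mathcal A_\nu$ be the diffusion generator of $\nu$. Bochner's identity and Wirtinger's inequality give
$$\int(\mathcal A_\nu g)^2d\nu\ge\sum_l\int\Big(\frac{\partial^2g}{\partial\theta_l^2}\Big)^2d\nu-C\epsilon\int|\nabla g|^2d\nu\ge(e^{-C\epsilon}-C\epsilon)\int|\nabla g|^2d\nu .$$
For small $\epsilon$ the spectral gap is therefore at least $1/2$, that is,
$$\mathrm{var}_\nu\,g\le2\int|\nabla g|^2d\nu.\tag{12}$$
The same proof applies conditionally on $\theta_k$. So the conditional variance of $\mathrm E_\theta O_k$ given $\theta_k$ is $O(1/T)$.

It remains to treat the conditional mean, which is a function of $\theta_k$. By (S2) it has period $\omega_k$, and hence period $2\pi/T_k$. Its second derivative is a polynomial in conditional moments of $O_k$, $R_k$ and $\partial R_k/\partial\theta_k$. These moments are bounded by (F2), since $|\partial R_k/\partial\theta_k|\le C(|\hat x_k|^2+|\eta_k|^2)$. The conditional mean therefore oscillates by at most $CT_k^{-2}$. □

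Let $\ell_j$ be the Laguerre polynomials, which are orthonormal for the standard exponential law. Expand
$$\bar L=\sum_m\beta_m\prod_{k\in\mathcal I}\ell_{m_k}(|\hat x_k|^2),\qquad |m|=\sum_km_k,$$
so that $\Lambda=\sum_m\beta_m^2$.

**Lemma A.4.** *For small $\epsilon$, $\ \sum_m|m|\,\beta_m^2\le C\Lambda$.*

**PROOF** Put $d_k=\Lambda^{-1}\sum_mm_k\beta_m^2$. The Laguerre equation gives
$$\partial_k^*\partial_k\,\ell_j(|\hat x_k|^2)=j\,\ell_j(|\hat x_k|^2),\qquad \partial_k\bar\partial_k\,\ell_j(|\hat x_k|^2)=-j\,\ell_{j-1}(|\hat x_k|^2),$$
where $\partial_k^*$ is the adjoint in $L^2(\gamma)$. We have $\partial_kL=-L\xi_k$, and $\partial_k\bar L$ is the average of $-L(y)\eta_k$. The first identity therefore gives
$$d_k=\Lambda^{-1}\int\partial_kL\;\overline{\partial_k\bar L}\,d\gamma=\int c_k\,d\nu\le C\epsilon^2 .$$

Also $\partial_k\bar\partial_k\bar L=\Pi(L\rho_k)$. The second identity, the inequality $m_k\le m_k^2$ and (10) give
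$$d_k\le\Lambda^{-1}\sum_mm_k^2\beta_m^2=\int\mathrm E_\theta[\rho_k(x)\rho_k(y)]\,d\nu .$$
By Lemma A.1 and (S1), the integrand is $b_k(\theta)b_k(-\theta)+|c_k(\theta)|^2+O(1/T)$. Here $\mathrm E_\theta[\xi_k\eta_k]=0$ because $2k\not\equiv0$. With $b_k^*=\int b_k\,d\nu$, Lemma A.3 yields
$$d_k\le(b_k^*)^2+d_k^2+C(T^{-1}+T_k^{-4}).$$
We may assume $d_k\le1/2$. At most $j$ frequencies have $T_k=j$, so $\sum_kT_k^{-4}\le C$. Therefore
$$\sum_kd_k\le2\sum_k(b_k^*)^2+C.\tag{13}$$

We now bound the right side by a small multiple of the left. We have $b_k^*=\mathrm E_Q\,\rho_k$, where $Q=\Lambda^{-1}\bar LL\gamma$ is the marginal law of $x$. By the standardisation of $x$,
$$\mathrm E^\circ\rho_k=\int\partial_k\bar\partial_kL\,d\gamma=\mathrm E^\circ|\hat x_k|^2-1=0 .$$
Since $|\nabla\bar L|^2=2\sum_k|\partial_k\bar L|^2$ is a function of the ordinates,
$$\mathrm E_Q|\nabla\log\bar L|^2=\Lambda^{-1}\int|\nabla\bar L|^2d\gamma=2\sum_kd_k .$$
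By (F3), there are $x\sim Q$ and $\tilde x\sim L\gamma$ with $\mathrm E|x-\tilde x|^2\le C\sum_kd_k$.

Under both laws $\mathrm E|\xi_k|^2\le C\epsilon^2$. Parseval's identity and the bounds on $W$ give
$$\sum_k|\xi_k(x)-\xi_k(\tilde x)|^2\le C\epsilon^2|x-\tilde x|^2,\qquad |\tau_k(x)-\tau_k(\tilde x)|\le C\epsilon T^{-1/2}|x-\tilde x| .$$
Apply the Cauchy–Schwarz inequality to $b_k^*=\mathrm E[\rho_k(x)-\rho_k(\tilde x)]$. We obtain $\sum_k(b_k^*)^2\le C\epsilon^2\sum_kd_k$. For small $\epsilon$, (13) now gives the result. □

By Lemma A.1(i) for linear transforms and Lemma A.2(ii), $\sup|K|\le C\epsilon$. We fix $\epsilon_0$ so that $\sup|K|\le1/2$ and all the preceding conditions hold. These conditions involve only $(a_1,\ldots,a_p)$.

### A.4 Proof of Theorem 2.1

In the first two steps, $Y_k$ stands for $|\hat x_k|^2-1$.

*Step 1: terms of fixed degree.* Let $|m|=d$, and let $k_1,\ldots,k_d$ list the frequencies with multiplicities $m$. The polynomial $(-1)^jj!\,\ell_j(|z|^2)$ is the Gaussian Wick product of $j$ copies each of $z$ and $\bar z$. Under $P^\circ$, the $\hat x_{\pm k}$ have the same first two cumulants as under $\gamma$. Hence $(-1)^d\beta_m\prod_km_k!$ is a sum of products of cumulants, over the partitions of $\hat x_{k_1},\hat x_{-k_1},\ldots,\hat x_{k_d},\hat x_{-k_d}$ into blocks of size at least three.

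Represent a partition by a multigraph. Its vertices are the blocks, and edge $i$ joins the blocks containing $\hat x_{k_i}$ and $\hat x_{-k_i}$. Consider a connected component with $v$ vertices and $e$ edges. By Lemma A.2(ii), its product of cumulants is $O(T^{v-e})$. The product vanishes unless the signed frequencies sum to zero at every vertex, and exactly $T^{e-v+1}$ choices modulo $T$ do so. Its sum of squares over the frequencies is thus $O(T^{v+1-e})$.

Since $2e\ge3v$, this is $O(1/T)$ except in three cases, where it is $O(1)$.

1. One vertex with two loops $k,l$. This contributes $\{K(\omega_k,\omega_l)+o(1)\}/T$.
2. Two vertices joined by three edges. For distinct $k<l<m$ the triple must be resonant. Exactly one such partition then contributes, and it gives $\{B(\omega_k,\omega_l)+o(1)\}/T$.
3. Two vertices, each with a loop, joined by one edge. That edge must have frequency zero, which is excluded.

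Terms with a repeated frequency have sum of squares $O(1/T)$.

Put $\mathcal Q=\sum_{k<l}\mathbf K_{kl}Y_kY_l$. Let $G_{ij}$ be obtained by expanding $\mathcal Q^i\mathcal B_T^j/(i!\,j!)$ and deleting the terms with a repeated index. We have shown that the part of $\bar L$ of degree $d$ is bounded in $L^2(\gamma)$, and differs by $o(1)$ from $\sum_{2i+3j=d}G_{ij}$.

By Lemma A.4 and Markov's inequality, at least half of $\Lambda$ comes from degrees below a fixed bound. Therefore $\Lambda=O(1)$, and
$$\limsup_{T\to\infty}\int\Big(\bar L-\sum_{2i+3j\le d}G_{ij}\Big)^2d\gamma\le\frac Cd .\tag{14}$$

*Step 2: summing the series.* Let $L_T^*$ be the exponential of the explicit terms in (1). We claim that $\sum_{2i+3j\le d}G_{ij}-L_T^*\to0$ in $\gamma$-probability, as $T\to\infty$ and then $d\to\infty$.

The matrix $\mathbf K(I+\mathbf K)^{-1}$ has entries $O(1/T)$. So the diagonal part of its quadratic form equals its trace plus $o_p(1)$. The off-diagonal part, $\mathcal B_T$ and the $G_{ij}$ are multilinear polynomials with bounded variance. In each, the sum of squared coefficients involving any one variable is $O(1/T)$.

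The invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) applies to multilinear polynomials of fixed degree with these properties. It says that their limit laws are unchanged when independent standardised variables with bounded third moments are replaced by standard Gaussians. By the Cramér–Wold device this also holds for joint laws. We may therefore prove the claim for standard Gaussian $Y$.

Write $:\!\cdot\!:$ for Wick products (Janson, 1997). Then $i!\,j!\,G_{ij}={:}\mathcal Q^i\mathcal B_T^j{:}+O(T^{-1/2})$ in $L^2$.

View the coefficient array of $\mathcal B_T$ as a matrix, with one index for the rows and two for the columns. Its row sums are $O(1)$ and its column sums are $O(1/T)$, so its operator norm is $O(T^{-1/2})$. In the product formula for Wick polynomials, a contraction of just one or two of its indices with another factor is therefore negligible. With $\sigma_T^2=\mathrm{var}\,\mathcal B_T$, this leaves
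$$\mathcal B_T\,{:}\mathcal Q^i\mathcal B_T^j{:}\;=\;{:}\mathcal Q^i\mathcal B_T^{j+1}{:}+j\sigma_T^2\,{:}\mathcal Q^i\mathcal B_T^{j-1}{:}+o_p(1).$$
This is the Hermite recursion. Hence $G_{ij}$ equals ${:}\mathcal Q^i{:}/i!$ times the coefficient of $\lambda^j$ in $\exp(\lambda\mathcal B_T-\lambda^2\sigma_T^2/2)$, up to $o_p(1)$. Each resonant triple corresponds to twelve ordered triples of signed frequencies with sum zero, so $\sigma_T^2\to\sigma^2$.

Let $\mathbf K_0$ be $\mathbf K$ with its diagonal removed. The series $\sum_i{:}\mathcal Q^i{:}/i!$ is the likelihood ratio of $\mathcal N(0,I+\mathbf K_0)$ to $\mathcal N(0,I)$. It converges in $L^2$ uniformly in $T$, because
$$\sum_i4^i\,\mathrm E\big({:}\mathcal Q^i{:}/i!\big)^2=\det(I-4\mathbf K_0^2)^{-1/2}\le C .$$
As $\mathbf K-\mathbf K_0\to0$ in Frobenius norm, we may replace $\mathbf K_0$ by $\mathbf K$. This proves the claim. With (14), it gives $\bar L=L_T^*+o_p(1)$.

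*Step 3: return to the observed series.* By Lemma A.2(i) we may replace $P^\circ$ by $P$. By Lemma A.2(iii), the product exponential laws with means $f_k^\circ$ and $f(\omega_k)$ are at total variation distance $o(1)$.

The change of normalisation replaces $Y_k$ by $(1+\delta_k)Y_k+\delta_k$, where $\sum_k\delta_k^2\to0$. The quadratic and cubic forms in (1) have coefficient arrays of bounded Frobenius norm, and the diagonal entries of the former are $O(1/T)$. So they change by $o_p(1)$.

Since $\log L_T^*=O_p(1)$, we obtain (1) under $\mathbb W_T$. This also shows that $\mathbb W_T$ is contiguous to the law of $Y$. The bound $\Lambda=O(1)$ gives contiguity in the other direction. □

### A.5 Proof of Theorem 2.2

Put $\Omega_M=I_{2M}\otimes\Omega$. By Lemma A.2(i), it is enough to prove the theorem under $wP^\circ$, for each fixed $w_0$.

*Step 1: the conditional characteristic function.* First let $U$ be a real sum of a fixed number of transforms of $x$ with frequencies $1\le|r|\le M$. Suppose that their functions $g$ have bounded derivatives of every positive order. Under $\mu_\theta$, transforms of different frequencies are uncorrelated. Let $F$ and $F'$ have the same frequency $r$.

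Every $l\in\mathcal I$ exceeds $M$. So (11) and Lemma A.1 show that $\mathrm E_\theta[F(x)\overline{F'(x)}]$ has derivative $O(1/T)$ in each $\theta_l$.

The derivative of $\mathrm E_\theta[F(x)\overline{F'(y)}]$ has one more term, which comes from differentiating $F'(y)$. That derivative is a sum of two products $T^{-1/2}\hat y_{\pm l}F''$, where $F''$ is a transform of the nonzero frequency $r\mp l$. The extra term thus consists of third cumulants multiplied by $T^{-1/2}$, and is also $O(1/T)$.

By (12), both covariances have variance $O(1/T)$ under $\nu$. By (S2), the second has mean zero. Using also (S1), we find bounded numbers $v_T$ such that, in $\nu$-probability,
$$\mathrm{var}_\theta\,U(x)-v_T\to0,\qquad \mathrm{var}_\theta\,U(y)-v_T\to0,\qquad \mathrm{cov}_\theta(U(x),U(y))\to0 .$$

Apply Lemma A.1(ii) to $U(x)$, $U(y)$ and $U(x)-U(y)$. Since $\Lambda=O(1)$, the right side of (10) tends to zero for $g=e^{iU}-e^{-v_T/2}$. Therefore $\mathrm E^\circ|\mathrm E^\circ[e^{iU}\mid Y]-e^{-v_T/2}|\to0$. Taking expectations and applying Lemma A.1(ii) under $P^\circ$ identifies the constant:
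$$\mathrm E^\circ\big|\mathrm E^\circ[e^{iU}\mid Y]-e^{-\mathrm{var}^\circ(U)/2}\big|\to0.\tag{15}$$

Now let $\tilde X_t=X_t-\bar X$, and let $\Phi$ be the filter with transfer function $\phi$. Then
$$\sqrt TA_T(\phi;r)=\frac1{2\pi}\sum_te_{-r}(t)\,\tilde X_t\,(\Phi\tilde X)_t .$$
Multiply the product by a smooth cutoff of its two factors at level $R$. By (F1) and (F2), the resulting error tends to zero in $L^2(P^\circ)$ as $R\to\infty$, uniformly in $T$. So (15) holds for $U=\lambda'Z_T$. By Lemma A.2(ii) and convergence of Riemann sums, $\mathrm{var}^\circ(U)\to\lambda'\Omega_M\lambda$.

To insert the weight, put $c=e^{-\lambda'\Omega_M\lambda/2}$ and let $|G|\le1$. Shift invariance gives
$$\mathrm E^\circ\big[w\,G(Y)(e^{iU}-c)\big]=\mathrm E^\circ\big[(w\circ S^t)\,G(Y)(e^{iU\circ S^t}-c)\big].$$
Average over $t\le\sqrt T$. For these $t$, $U\circ S^t-U\to0$ in $L^2$, uniformly. By Lemma A.2(i) and (15), the average tends to zero uniformly in $G$. Thus, under $wP^\circ$,
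$$\mathrm E\big|\mathrm E[e^{i\lambda'Z_T}\mid Y]-e^{-\lambda'\Omega_M\lambda/2}\big|\to0.\tag{16}$$

*Step 2: integration by parts in the phases.* Let $\mathcal V_j$ run over the following vector fields: rotation of the phase of $\hat X_k$ for $k\in\mathcal I$, and differentiation in the real and imaginary parts of $\hat X_r$ for $1\le r\le M$. They preserve Lebesgue measure and leave $Y$ unchanged. Put
$$\Gamma=\sum_j(\mathcal V_jZ_T)(\mathcal V_jZ_T)' .$$

We use the following variance bound. The Fourier coefficients of $X$ and of $\nabla\mathcal H(X)$ at nonzero frequencies have bounded moments, and together they form a Lipschitz function of $X$. Consider a sum of $O(T)$ monomials in these variables, with bounded degrees and coefficients, in which each variable occurs $O(1)$ times. By (F1), its variance under $P^\circ$ is $O(T)$.

We first show that $\Gamma$ converges in probability to a positive definite matrix. The block for the coordinates $J_T(\omega_r)$ is constant and positive definite. The off-diagonal blocks are $O_p(T^{-1/2})$.

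For the remaining block, take $U=\Re\sum_r\sqrt TA_T(\psi_r;r)$, where the $\psi_r$ are complex combinations of the $\phi_i$, not all zero. Write $J_k=J_T(\omega_k)$ and $\psi_{r,k}=\psi_r(\omega_k)+\psi_r(\omega_{k+r})$. For all but $O(1)$ of the phase rotations,
$$\mathcal V_kU=-T^{-1/2}\,\Im\sum_{r=1}^M\big(\psi_{r,k}J_k\overline{J_{k+r}}-\psi_{r,k-r}J_{k-r}\overline{J_k}\big).$$
Lemma A.2(ii) and the variance bound give, in probability,
$$\sum_k(\mathcal V_kU)^2\to\frac2\pi\sum_{r=1}^M\int_0^\pi|\psi_r|^2f^2\,d\omega>0 .$$

Next, $\sum_j\mathcal V_j^2Z_T$ and $\sum_j(\mathcal V_j\mathcal H)(\mathcal V_jZ_T)$ are bounded in $L^2(P^\circ)$. Indeed, the contributions of the phase rotations are $T^{-1/2}$ times sums of the above type. They are centred, because the rotations commute with $S$ and $Z_T$ involves only nonzero frequencies. The other fields are fixed in number.

Finally, $\mathrm E^\circ\sum_j(|\mathcal V_jZ_T|^2+|\mathcal V_j\Gamma|^2+|\mathcal V_jw|^2)\le C$, since each phase derivative here is $O(T^{-1/2})$ in $L^2$.

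Let $\chi$ be a smooth cutoff that equals one near the limit of $\Gamma$ and has compact support among the positive definite matrices. For smooth $G(Y,z)$ we have $\sum_j(\mathcal V_jZ_T)\,\mathcal V_j[G(Y,Z_T)]=\Gamma\nabla_zG$. Integration by parts therefore gives
$$\mathrm E^\circ\big[w\chi(\Gamma)\nabla_zG(Y,Z_T)\big]=-\mathrm E^\circ\Big[G(Y,Z_T)\sum_j\big(\mathcal V_j-(\mathcal V_j\mathcal H)\big)\big\{w\chi(\Gamma)\Gamma^{-1}\mathcal V_jZ_T\big\}\Big].$$
By the preceding bounds, this is at most $C\sup|G|$ in norm. Let $\mathcal Z$ be an independent standard Gaussian vector. Applying the bound to translates of $G$ gives, under $wP^\circ$ and for each $\delta>0$,
$$\big\|\mathrm{Law}(Y,Z_T+\delta\mathcal Z)-\mathrm{Law}(Y,Z_T)\big\|_{TV}\le C\delta+o(1).\tag{17}$$

*Step 3: total variation.* Fix $\delta>0$. By (16) and Fourier inversion, the conditional density of $Z_T+\delta\mathcal Z$ given $Y$ converges in mean, at each point, to the density of $\mathcal N(0,\Omega_M+\delta^2I)$. Scheffé's argument gives
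$$\big\|\mathrm{Law}(Y,Z_T+\delta\mathcal Z)-\mathrm{Law}(Y)\otimes\mathcal N(0,\Omega_M+\delta^2I)\big\|_{TV}\to0 .$$
Passing to weak limits in the second marginal of (17) shows that $\mathcal N(0,\Omega_M)$ is within $C\delta$ of $\mathcal N(0,\Omega_M+\delta^2I)$. So $\Omega$ is nonsingular. Combining the three bounds and letting $\delta\to0$ completes the proof. □

## B Proofs for Section 3

**PROOF of Theorem 3.1.** Adding weight functions only enlarges the class of tests, and a change of basis leaves the class unchanged. So we may assume that $\phi_1=1$, that $\phi_2=\sqrt2\cos$, and that the $\phi_i$ are orthonormal in $L^2(d\omega/2\pi)$.

In Example 2.1(c), the only nonzero fourth cumulants are $\mathrm{cum}(X_t,X_t,X_t,X_t)=\kappa$ and the permutations of $\mathrm{cum}(X_t,X_t,X_{t+1},X_{t+1})=\delta$. Hence
$$B=0,\qquad K(\omega,\lambda)=\kappa+2\delta+4\delta\cos\omega\cos\lambda .$$
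Put $v_1=1+\kappa/2+\delta$ and $v_2=1+\delta$. The pair $(v_1,v_2)$ ranges over a neighbourhood of $(1,1)$.

By (2) and $f_3=0$, the matrix $\Omega$ is diagonal. Its only entries that depend on the parameters are $\Omega_{ii}=2f^2v_i$ for $i=1,2$. The vectors $u_i=(N^{-1/2}\phi_i(\omega_k))_{k\in\mathcal I}$ are asymptotically orthonormal, and
$$\mathbf K=\frac{2N}T\sum_{i=1}^2(v_i-1)u_iu_i' .$$

For $i=1,2$, let $\mathbf U_i\in\mathbb R^{2M+1}$ have first coordinate $U_{i,0}=u_i'Y$. Let its other coordinates be the real and imaginary parts of $\sqrt TA_T(\phi_i;r)/f$, for $1\le r\le M$. Under Gaussian white noise, $(\mathbf U_1,\mathbf U_2)$ is asymptotically standard normal. By Theorems 2.1 and 2.2, the likelihood ratio of $\mathcal D_{T,M}$ relative to Gaussian white noise is
$$\prod_{i=1}^2v_i^{-(2M+1)/2}\exp\big\{\tfrac12(1-v_i^{-1})|\mathbf U_i|^2\big\}+o_p(1).\tag{18}$$
The log likelihood ratio of the complete sample under the autoregressive alternative is
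$$hT^{-1/2}\sum_{t=2}^TX_tX_{t-1}-\tfrac12h^2+o_p(1)=hU_{2,0}-\tfrac12h^2+o_p(1).$$

Every subsequence has a further subsequence along which $(\psi_T,\mathbf U_1,\mathbf U_2)$ converges in law under Gaussian white noise. In the limit, let $\psi(\mathbf U_1,\mathbf U_2)$ be the conditional expectation of the first component given the others.

By (18) and Le Cam's third lemma, $\psi$ has expectation $\alpha$ when the $\mathbf U_i$ are independent $\mathcal N(0,v_iI)$, for all $(v_1,v_2)$ in an open set. The pair $(|\mathbf U_1|^2,|\mathbf U_2|^2)$ is complete and sufficient for this exponential family. Hence
$$\mathrm E\big[\psi\,\big|\,|\mathbf U_1|,|\mathbf U_2|\big]=\alpha.\tag{19}$$
Le Cam's third lemma also shows that the average power converges to
$$e^{-h^2/2}\,\mathrm E\big[\psi\cosh(hU_{2,0})\big],$$
where the expectation is under the standard normal law.

If $M=0$, then $|U_{2,0}|=|\mathbf U_2|$, and (19) shows that this limit is $\alpha$. This proves (i).

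If $M\ge1$, apply the Neyman–Pearson lemma conditionally on the two norms. Subject to (19), the limit is largest when $\psi$ rejects for large values of $|U_{2,0}|/|\mathbf U_2|$. This is Student's test with $2M$ degrees of freedom, which proves (ii).

Up to $o_p(1)$, the statistic in (3) is the absolute Student ratio of $\mathbf U_2$, so it attains the bound. Finally, suppose that Assumption 2.1 and the null hypothesis hold. Up to $O_p(1/T)$, $2\pi A_T(\cos)$ is the lag one sample covariance, which is asymptotically normal because all cumulants are summable (Brillinger, 1981). Up to the same error it is a function of $Y$. Theorem 2.2 then gives the $t_{2M}$ limit, which proves (iii). □
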